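\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\rd}[1]{\lfloor #1 \rfloor_p}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\done}{\hfill\(\square\)\medskip}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Err}{Err}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{stassumption}{Standing Assumption}

\begin{document}
\title{Learning Convex Constrained Markov Decision Processes\\ from Trajectories without Burn-In}
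\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study finite discounted Markov decision processes (MDPs) with convex constraints, whose dynamics can be observed only by running episodes from the initial distribution. The cost and the constraints are known and normalized, and violation is measured in the Euclidean norm or another smooth norm. With \(S\) states and \(A\) actions, we show that \(\tO(SA/\varepsilon^2)\) episodes suffice to find a stationary policy whose violation and cost exceed those of the cheapest least-violating policy by at most \(\varepsilon\). The bound holds for every \(\varepsilon\in(0,1)\), has no additive burn-in term, and needs neither feasibility nor Slater's condition. The hidden factor is a high-degree polynomial in the smoothness constant of the norm and in logarithms, and the horizon enters only through these logarithms. In the Euclidean case the number of constraints does not enter at all. Up to this factor, the bound matches the lower bound for unconstrained problems, for which it also appears to be new. The proof rests on a chaining inequality for nearly monotone sequences of value functions.
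\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onstrained} Markov decision processes (CMDPs) describe an agent that minimizes a long-run cost subject to further specifications \cite{altman}. Resource budgets, proximity to an expert and robustness to uncertain costs can all be expressed by asking that the occupancy measure lie in a convex set.

For known dynamics, Grontas, Tsiamis and Lygeros \cite{grontas} solve such problems by separating the dynamics from the constraints and integrating the disagreement between the two parts. Their method accepts general convex sets. If the specifications cannot be met, it approaches the policies that violate them least in the Euclidean norm. They identify the need for an exact model as a main limitation, and leave the extension to reinforcement learning (RL) open. We ask how much experience is needed to obtain a guarantee of this kind without a model. Throughout, values are normalized to \([-1,1]\), and \(H\) denotes the horizon, which is \(1/(1-\gamma)\) for discount factor \(\gamma\).

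RL with convex constraints was formulated in \cite{miryoosefi19} and developed further in \cite{brantley,zahavy}. For \(m\) constraint features, Euclidean violation and time-varying dynamics, the method of \cite{yu} needs \(\tO(\min\{m,S\}HSA/\varepsilon^2)\) episodes to leading order, and the reward-free reduction of \cite{miryoosefi22} needs another factor \(H\). Both can minimize the violation in infeasible instances. For linear constraints, the rate \(\tO(HSA/\varepsilon^2)\) is obtained in \cite{liu}, again for a finite horizon. Sharp results for the discounted case are available when a simulator can be queried at any state-action pair \cite{vaswani}.

Without a simulator, a gap remains even for unconstrained problems. If the dynamics do not depend on time, the lower bound is \(\Omega(SA/\varepsilon^2)\) episodes. The upper bound of \cite{zhang21} is \(\tO(SA/\varepsilon^2+S^2A/\varepsilon)\), and a similar second term appears for stochastic shortest paths \cite{tarbouriech}. This \emph{burn-in} term dominates unless \(\varepsilon\) is below about \(1/S\). Model-free methods replace it by a term that is polynomial in \(H\) \cite{ji}. Burn-in has been eliminated in the presence of a simulator \cite{li}, and for time-varying dynamics \cite{zhang24,chen}. The argument of \cite{zhang24} needs separate data for each stage, so it loses a factor \(H\) on a discounted problem. For time-invariant finite-horizon problems, removing the burn-in is posed as the main open question in \cite{zhou}.

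In this work, we close the gap for discounted MDPs up to logarithmic factors, and we do so in the presence of convex constraints. Our contributions are the following.
\begin{itemize}
\item We give a planner whose value functions are nearly monotone from one episode to the next, and we bound its estimation error without an extra factor \(S\) or \(H\). For a known linear cost and \(K\) episodes of geometric length, its regret is \(\tO(\sqrt{SAK})\), with no additive term (Corollary~\ref{cor:regret}).
\item We couple the planner to the constraints through a dual update that integrates the disagreement on all dyadic time scales. This keeps the multipliers regular enough for the same rate to hold for convex objectives that are Lipschitz in a smooth norm (Theorem~\ref{thm:convex}).
\item We deduce that \(\tO(SA/\varepsilon^2)\) episodes suffice for feasible and infeasible CMDPs at every accuracy \(\varepsilon\in(0,1)\), if an error \(\varepsilon\) is allowed in both cost and violation (Theorem~\ref{thm:cmdp}). Violation is measured in a smooth norm, and the hidden factor is polynomial in its smoothness constant. Up to this factor, the bound is minimax optimal.
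\end{itemize}

Several ingredients come from earlier work. Monotone value tables appear in \cite{strehl}, and variance reduction through differences of value functions in \cite{sidford,zhang20}. One union bound for a whole run, shared among all state-action pairs, is the central idea of \cite{zhang24}. The dual update builds on approachability \cite{blackwell,miryoosefi19} and on the dyadic intervals of adaptive online learning \cite{daniely}. The variance bound in our chaining argument is a discrete relative of the It\^o--Tanaka formula.

\subsubsection*{Notation}
We write \(\Delta(\mc{Y})\) for the probability vectors on a finite set \(\mc{Y}\), and \(r^{\pm}=\max\{\pm r,0\}\). The map \(\clip_\theta(r)=\max\{-\theta,\min\{\theta,r\}\}\) acts entrywise on vectors. The relation \(a\lesssim b\) means \(a\le Cb\) for an absolute constant \(C\). A \emph{block of level \(\ell\)} is a set of integers of the form \(\{i2^\ell,\dots,(i+1)2^\ell-1\}\), with \(i\ge0\).

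\section{Preliminaries and Problem Formulation}
\subsection{Markov Decision Processes}
Consider finite sets \(\mc{S}\) and \(\mc{A}\) of \(S\) states and \(A\) actions, a transition kernel \(P\), an initial distribution \(\rho\), a discount factor \(\gamma\in(0,1)\) and a cost \(c\in[-1,1]^{SA}\). A stationary policy \(\pi\) has the occupancy measure
\[
d_\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb{P}^\pi[s_t=s,\ a_t=a].
\]
These measures form a polytope \(\mc{D}\subseteq\Delta(\mc{S}\times\mc{A})\) \cite{altman}.

The learner knows neither \(P\) nor \(\rho\). An \emph{episode} starts from a state drawn from \(\rho\) and stops after each action with probability \(1-\gamma\). Its expected length is \(H\), and under \(\pi\) its last state-action pair has law \(d_\pi\).

We describe episodes by an absorbing chain. Let \(\mc{X}\) consist of \(\mc{S}\), a start state \(\circ\) with a single action, and a terminal state \(\perp_i\) for each \(i\in\mc{S}\times\mc{A}\). From now on, the pairs include the one at \(\circ\), which moves according to \(\rho\). The pair \(i=(s,a)\) moves to \(s'\) with probability \(\gamma P(s'|s,a)\), and to \(\perp_i\) with probability \(1-\gamma\). We denote the law of the successor of pair \(i\) by \(\bar P_i\), and the mean of \(f:\mc{X}\to\R\) under it by \(\bar P_if\). There are at most \(n:=3SA\) states and at most \(n\) pairs.

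\subsection{Convex-Constrained Markov Decision Processes}
The specification is \(\Phi d\in\mc{C}\), for a known matrix \(\Phi\in\R^{m\times SA}\) and a known set \(\mc{C}\subseteq\R^m\). Distances are measured in a norm \(\norm{\cdot}\) on \(\R^m\), with dual norm \(\norm{\cdot}_*\).

\begin{stassumption}\label{ass}
The set \(\mc{C}\) is non-empty, closed and convex, and each column of \(\Phi\) has norm at most one. The norm is \(\kappa\)-smooth for some \(\kappa\ge1\). That is, \(\Psi:=\frac12\norm{\cdot}^2\) is differentiable and \(\norm{\nabla\Psi(w)-\nabla\Psi(w')}_*\le\kappa\norm{w-w'}\) for all \(w,w'\).
\end{stassumption}

In particular, \(\norm{\Phi d}\le\norm{d}_1\) and \(\norm{\Phi^\top y}_\infty\le\norm{y}_*\).

\textbf{Example 1:} The Euclidean norm has \(\kappa=1\). The choice \(\Phi=I\) gives the setting of \cite{grontas}. A general \(\Phi\) gives the discounted version of the constraints in \cite{miryoosefi19,miryoosefi22}, with known features.

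\textbf{Example 2:} Consider \(m\) inequalities \(Ed\le b\), where \(E\) has entries in \([-1,1]\). For \(r=\max\{2,\log m\}\), the \(\ell_r\)-norm is \((r-1)\)-smooth and lies between \(\norm{\cdot}_\infty\) and \(3\norm{\cdot}_\infty\). With \(\Phi=E/3\) and \(\mc{C}=\{z\le b/3\}\), the distance to \(\mc{C}\) controls the largest violation, and \(\kappa\) is logarithmic in \(m\).

We do not assume that the specification is attainable. Define
\[
\sigma^\star=\min_{d\in\mc{D}}\dist(\Phi d,\mc{C}),\qquad
c^\star=\min\{c^\top d: d\in\mc{D},\ \dist(\Phi d,\mc{C})=\sigma^\star\}.
\]
Our goal is a stationary policy \(\pi\) with
\begin{equation}\label{eq:goal}
c^\top d_\pi\le c^\star+\varepsilon,\qquad \dist(\Phi d_\pi,\mc{C})\le\sigma^\star+\varepsilon .
\end{equation}
We reach it by solving a few problems of the form
\begin{equation}\label{eq:convex}
F^\star=\min_{d\in\mc{D}}F(\Phi d),
\end{equation}
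where \(F:\R^m\to\R\) is known, convex and \(1\)-Lipschitz. We fix a minimizer \(d^\star\) of \eqref{eq:convex} and a stationary policy \(\pi^\star\) that induces it.

\section{Algorithm Design}
Following the decomposition in \cite{grontas}, we introduce a copy \(z\) of \(\Phi d\). One step deals only with the dynamics, another only with \(F\), and a multiplier reconciles the two. The individual updates differ from the Douglas--Rachford updates used there.

Let \(\delta\in(0,1)\), and let the number of episodes be \(K=2^q\ge n\). Episodes are indexed by \(k=0,\dots,K-1\). For a sufficiently large absolute constant \(C_0\), set
\begin{equation}\label{eq:param}
\begin{gathered}
L=C_0\Big(\kappa+\log\frac{SAKH}{\delta}\Big),\qquad
p=\Big\lceil\log_2\Big(2K+KH\log\frac{4K}{\delta}\Big)\Big\rceil,\\
\omega=\sqrt{nK},\qquad \lambda=\sqrt{n/K},\qquad \alpha=\frac{1}{L^{20}\omega},\qquad \zeta=L^{-4}.
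\end{gathered}
\end{equation}
Then \(n\le\omega\le K\le2^p\), and \(L\) exceeds \(\kappa\), \(p+3\) and \(2\log(nK2^{p+3}/\delta)\). The constants hidden in \(\lesssim\) never depend on \(C_0\). We write \(\rd{\cdot}\) for rounding down to a multiple of \(2^{-p}\).

\subsection{Nearly Monotone Planning}\label{sec:planner}
The planner keeps a count \(N(i)\) of the transitions recorded at each pair \(i\). If \(N(i)\ge1\), let \(u(i)=\lfloor\log_2N(i)\rfloor\). Let \(\hat P_{i,u}\) be the empirical law of the first \(2^u\) recorded successors of \(i\). The planner also keeps a table \(Q\), initially equal to \(-1\) at every pair.

Before episode \(k\), it receives a price vector \(\nu_k\in[-1,1]^{SA}\) whose entries are multiples of \(2^{-p}\). The current table defines a function on \(\mc{X}\), given by \(V(\perp_i)=\nu_k(i)\) at terminal states and \(V(x)=\min_aQ(x,a)\) elsewhere. With \(\nu_{-1}=\nu_0\), the planner performs three operations.
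\begin{enumerate}
\item \emph{Relax.} Set \(Q\leftarrow\max\{Q-\norm{\nu_k-\nu_{k-1}}_\infty,\,-1\}\).
\item \emph{Tighten.} While some pair \(i\) with \(N(i)\ge1\) satisfies
\begin{equation}\label{eq:tighten}
Q(i)<\Big\lfloor \hat P_{i,u(i)}V-\frac{L^4}{\lambda2^{u(i)}}\Big\rfloor_p ,
\end{equation}
set \(Q(i)\) to the right-hand side and update \(V\). Call the final results \(Q_k\) and \(V_k\).
\item \emph{Act.} Run one episode with a greedy policy \(\pi_k(x)\in\argmin_aQ_k(x,a)\). Record its transitions up to and including the first one that makes a count a power of two, and record all of them if there is no such transition. Let \(e_k\in\R^{SA}\) be the indicator of the last pair of the full episode.
\end{enumerate}
The entries of \(Q\) stay on a finite grid in \([-1,1]\), so tightening terminates. They can decrease only through relaxation. Hence, with \(\beta_k=\sum_{j\le k}\norm{\nu_j-\nu_{j-1}}_\infty\),
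\begin{equation}\label{eq:monotone}
V_k(x)+\beta_k\ \text{ is nondecreasing in }k,\text{ for every }x\in\mc{X}.
\end{equation}

\subsection{Constraint Step and Dual Update}
Given a multiplier \(y_k\in\R^m\), we compute
\begin{equation}\label{eq:z}
z_k\in\argmin_{\norm{z}\le1}\ \{\zeta F(z)-\ip{y_k}{z}\},\qquad g_k=\Phi e_k-z_k .
\end{equation}
The disagreement satisfies \(\norm{g_k}\le2\). A single running sum of the \(g_k\) may circle around the optimal multiplier, which would keep presenting the planner with new problems. We therefore use one sum for each time scale. Let \(w_k^\ell\) be the sum of \(g_j\) over those \(j<k\) that lie in the same level-\(\ell\) block as \(k\). We set
\begin{equation}\label{eq:dual}
y_k=\alpha\sum_{\ell=0}^{q}\nabla\Psi(w_k^\ell),\qquad \nu_k=\rd{\clip_1(\Phi^\top y_k)} .
\end{equation}
In the Euclidean case, \(\nabla\Psi\) is the identity.

\subsection{Overall Algorithm}
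\smallskip\hrule\smallskip
\noindent\textsc{Algorithm 1.} Splitting from trajectories
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} \(F\), \(\Phi\), \(K\), \(\delta\).\\
\textbf{For} \(k=0,\dots,K-1\)\textbf{:}\\
\hspace*{1.5em}Compute \(y_k\) and \(\nu_k\) by \eqref{eq:dual}.\\
\hspace*{1.5em}Relax, tighten and act as in Section~\ref{sec:planner}, obtaining \(e_k\).\\
\hspace*{1.5em}Compute \(z_k\) and \(g_k\) by \eqref{eq:z}.\\
\textbf{Output:} the policy \(\hat\pi(a|s)=N(s,a)/\sum_{a'}N(s,a')\), taken uniform where the denominator vanishes, and the estimate \(\hat F=F\big(\Phi\sum_ke_k/K\big)\).
\smallskip\hrule\smallskip

\section{Convergence Analysis}\label{sec:analysis}
We analyze the planner first, then Algorithm~1, and finally the CMDP. All proofs are in the Appendix. There we also define an event \(\mc{G}\), which has probability at least \(1-3\delta/4\) for any rule that chooses \(\nu_k\) from past observations. On \(\mc{G}\), Propositions~\ref{prop:optimism}--\ref{prop:clone} hold simultaneously for all \(\tau\in\{1,\dots,K\}\).

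\subsection{Accuracy of the Planner}
The planner needs to be optimistic only relative to the single policy \(\pi^\star\). The value of that policy is linear in the multiplier, so one vector-valued concentration bound covers all multipliers. This is why the dimension \(m\) does not appear.

\begin{proposition}\label{prop:optimism}
Suppose that \(\nu_k=\rd{\Phi^\top y_k}\) and \(\norm{y_k}_*\le1\) for all \(k<\tau\). On \(\mc{G}\), we have \(V_k(\circ)\le\nu_k^\top d^\star+\lambda L\) for all \(k<\tau\).
\end{proposition}

Next, we compare the predictions \(V_k(\circ)\) with the prices actually paid. A \emph{look-ahead of level \(\ell\)} is a map \(j\) from \(\{0,\dots,\tau-1\}\) to itself that is constant on each level-\(\ell\) block \(B\) and satisfies \(k\le j(k)<\min B+2^{\ell+1}\) for \(k\in B\). It may depend on the entire run. Define
\[
R(j)=\sum_{k<\tau}\big(\nu_{j(k)}^\top e_k-V_{j(k)}(\circ)\big),\qquad
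R=\sum_{k<\tau}\big(\nu_k^\top e_k-V_k(\circ)\big).
\]

\begin{proposition}\label{prop:chain}
Suppose that
\begin{enumerate}
\item[(i)] \(\beta_{\tau-1}\le2K/\omega\);
\item[(ii)] \(\sum_i\norm{\nu_{k_{i+1}}-\nu_{k_i}}_\infty^2\le4\) for all \(0\le k_0<k_1<\dots<\tau\);
\item[(iii)] for each \(\ell=1,\dots,q\), some look-ahead \(j_\ell\) of level \(\ell\) satisfies \(R(j_\ell)\le R+25(2^\ell+L^{20}\omega)\).
\end{enumerate}
Then \(R\lesssim L^{13}\omega\) on \(\mc{G}\).
\end{proposition}

This is our main technical result. The difficulty is that \(V_k\) depends on the samples that define \(\hat P\). A union bound over all value functions, taken separately at each pair, would cost a factor \(S\). We instead split the sequence \((V_k)\) into increments over dyadic blocks, and slice each increment by its magnitude \(\theta\). By \eqref{eq:monotone}, the number of entries that reach magnitude \(\theta\) is at most proportional to \(1/\theta\). By convexity, the variance that such a slice accumulates along the trajectories is at most proportional to \(\theta\), apart from a terminal contribution that (ii) controls. The estimation error depends on the product of these two quantities, in which \(\theta\) cancels.

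For constant prices, conditions (i)--(iii) hold automatically.

\begin{corollary}\label{cor:regret}
Let \(K\ge3SA\) be a power of two, and run the planner with \(\kappa=1\) and \(\nu_k=\rd{c}\) for all \(k\). With probability at least \(1-\delta\),
\[
\sum_{k<K}\Big(c^\top d_{\pi_k}-\min_{d\in\mc{D}}c^\top d\Big)\le L^{14}\sqrt{SAK}.
\]
\end{corollary}

For \(K<3SA\), every method has regret at most \(2K\lesssim\sqrt{SAK}\). The condition on \(K\) is therefore not a burn-in.

\subsection{Convex Objectives}
The visit counts turn the whole run into a single stationary policy.

\begin{proposition}\label{prop:clone}
Let \(\hat\pi_\tau\) be the policy formed from the counts after \(\tau\) episodes, as in Algorithm~1. On \(\mc{G}\), we have \(\norm{\sum_{k<\tau}e_k-\tau d_{\hat\pi_\tau}}_1\lesssim L^2\omega\).
\end{proposition}

To study the multipliers, let \(G_B=\sum_{k\in B}g_k\) and \(\Lambda_k=\alpha^2\sum_B\norm{G_B}^2\). The last sum runs over the blocks of all levels that are contained in \(\{0,\dots,k-1\}\).

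\begin{proposition}\label{prop:dual}
In Algorithm~1, suppose that \(\Lambda_k\le L^{-6}\) for all \(k<\tau\). Then \(\norm{y_k}_*\le1\) for all \(k<\tau\), conditions (i)--(iii) of Proposition~\ref{prop:chain} hold, and
\begin{equation}\label{eq:earn}
\sum_{k<\tau}\ip{y_k}{g_k}\ge\frac{\Lambda_\tau}{2\alpha}-\omega .
\end{equation}
\end{proposition}

Thus a small \(\Lambda\) makes the planner accurate. Conversely, an accurate planner limits the left-hand side of \eqref{eq:earn}, which keeps \(\Lambda\) small. Combining the two implications gives the following.

\begin{theorem}\label{thm:convex}
Let Standing Assumption~\ref{ass} hold, let \(F\) be convex and \(1\)-Lipschitz, and let \(K\ge3SA\) be a power of two. With probability at least \(1-\delta\), the output of Algorithm~1 satisfies
\[
\max\big\{F(\Phi d_{\hat\pi})-F^\star,\ |\hat F-F^\star|\big\}\le L^{18}\sqrt{SA/K}.
\]
\end{theorem}

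\subsection{Feasible and Infeasible Problem Instances}
We first estimate the least violation and then bisect on the cost, as in the reductions of \cite{yu,miryoosefi22}. No bound on an optimal multiplier is needed, and no such multiplier has to exist.

\begin{theorem}\label{thm:cmdp}
Let Standing Assumption~\ref{ass} hold, and let \(\varepsilon,\delta\in(0,1)\). There is an algorithm that uses
\[
O\bigg(\frac{SA}{\varepsilon^2}\Big(\kappa+\log\frac{SA}{(1-\gamma)\varepsilon\delta}\Big)^{37}\bigg)
\]
episodes and, with probability at least \(1-\delta\), returns a stationary policy satisfying \eqref{eq:goal} and a number \(\hat\sigma\) with \(|\hat\sigma-\sigma^\star|\le\varepsilon\). The implied constant is absolute.
\end{theorem}

On the same event, the test \(\hat\sigma>\varepsilon\) flags every instance with \(\sigma^\star>2\varepsilon\) and no feasible instance. In Example~1 with \(\Phi=I\), the policy also approximates the minimal displacement vector \(v\) of \cite{grontas}, which is the point of least norm in \(\mc{D}-\mc{C}\). Let \(v_\pi\) be the difference between \(d_\pi\) and its projection onto \(\mc{C}\). Since \(v_\pi\in\mc{D}-\mc{C}\), we have \(\norm{v_\pi-v}^2\le\norm{v_\pi}^2-\norm{v}^2\le\varepsilon(2\norm{v}+\varepsilon)\).

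The matching lower bound is a standard bandit argument \cite{auer}. We include it to confirm that it applies to our sampling model.

\begin{proposition}\label{prop:lower}
Let \(S\ge3\), \(A\ge2\), \(\gamma\ge1/2\) and \(\varepsilon\le1/64\). Consider an algorithm that returns a stationary policy after at most \(2^{-13}(S-2)A/\varepsilon^2\) episodes. On some instance with \(\mc{C}=\R^m\), it fails to satisfy \eqref{eq:goal} with probability at least \(1/7\).
\end{proposition}

\section{Practical Implementation}
\subsubsection*{Computation}
Each update in \eqref{eq:tighten} raises an entry of \(Q\) by at least \(2^{-p}\), and relaxation lowers each entry by at most \(2K\) in total. The number of updates is therefore polynomial in \(S\), \(A\), \(K\), \(H\) and \(\log(1/\delta)\). Each episode also requires the convex program \eqref{eq:z}, which does not involve the dynamics. Our analysis assumes that it is solved exactly.

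\subsubsection*{Parameters}
The powers of \(L\) in \eqref{eq:param} were chosen to keep the proofs short. They are far too conservative for numerical use, and we report no experiments.

\section{Conclusion}
We showed that discounted MDPs with convex constraints can be learned from \(\tO(SA/\varepsilon^2)\) episodes at every accuracy, whether or not the constraints are attainable, when violation is measured in a smooth norm. The guarantee concerns the returned policy, so individual training episodes may be unsafe. The rate is not established for violation in total variation, since that norm has no dimension-free smooth approximation. Our bounds also retain logarithms of the horizon and do not cover the finite-horizon formulation of \cite{zhou}. These two extensions, and a smaller logarithmic factor, remain open.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand\thesubsection{\Alph{subsection}}

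\subsection{Concentration Bounds}
We use one standard fact. Let \(\xi_t\) be martingale differences with conditional variances \(v_t\), and let \(\mu>0\) satisfy \(\mu|\xi_t|\le1\). Since \(e^r\le1+r+r^2\) for \(r\le1\),
\begin{equation}\label{eq:super}
\exp\Big(\mu\sum_t\xi_t-\mu^2\sum_tv_t\Big)\ \text{ is a supermartingale.}
\end{equation}
By Ville's inequality, with probability at least \(1-e^{-r}\), all partial sums satisfy \(\sum\xi_t\le\mu\sum v_t+r/\mu\).

We draw in advance an infinite i.i.d.\ list from each \(\bar P_i\), independently across pairs. Recorded visits to \(i\) read the successive entries of its list, and unrecorded visits use separate randomness. Thus \(\hat P_{i,u}\) is defined for every \(u\).

An episode contains more than \(r\) actions in \(\mc{S}\times\mc{A}\) with probability \(\gamma^r\le e^{-r/H}\). Hence, with probability at least \(1-\delta/4\), the whole run has at most \(2^p\) steps. Call this event \(\mc{G}_0\). We define \(\mc{G}\) as the intersection of \(\mc{G}_0\) with the events of Lemmas~\ref{lem:uniform} and~\ref{lem:vector}.

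A recorded step is \emph{critical} if it makes a count a power of two, and \emph{regular} otherwise. Its type is known before its successor is drawn. On \(\mc{G}_0\) there are at most \(nL\) critical steps. The regular steps of episode \(k\) form an initial segment of it. We denote the state at which this segment ends by \(x_k^{\rm end}\). Unless the episode has a critical step, this is its terminal state.

Fix \(\tau\). Sums over \(t\) run over the regular steps of the first \(\tau\) episodes. Step \(t\) has state \(x_t\), pair \(i_t\) and successor \(x_t'\). Let \(u_t\) be the value of \(u(i_t)\) at that step, which is also its value at the start of the episode. For given \(i\) and \(u\), at most \(2^u\) steps have \(i_t=i\) and \(u_t=u\).

For a sequence \(f=(f_k)_{k<\tau}\) of functions on \(\mc{X}\), and with \(k\) denoting the episode of step \(t\), define
\begin{align*}
D_t(f)&=\bar P_{i_t}f_k-f_k(x_t), &
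\err_t(f)&=\max_{u_t\le u\le p}\big|(\hat P_{i_t,u}-\bar P_{i_t})f_k\big|,\\
W(f)&=\sum_t\Var_{\bar P_{i_t}}(f_k), &
\Err(f)&=\sum_t\err_t(f)+\Big|\sum_t\big(f_k(x_t')-\bar P_{i_t}f_k\big)\Big| .
\end{align*}
Both \(\Err\) and \(\sqrt W\) are seminorms. Telescoping within each episode gives
\begin{equation}\label{eq:telescope}
\Big|\sum_tD_t(f)-\sum_{k<\tau}\big(f_k(x_k^{\rm end})-f_k(\circ)\big)\Big|\le\Err(f).
\end{equation}
We call \(f\) \emph{\((M,\theta)\)-simple} if \(|f_k|\le\theta\) and, for some \(\ell\le q\), it is constant in \(k\) on each level-\(\ell\) block, with a nonzero value for at most \(M\) combinations of a block and a state.

\begin{lemma}\label{lem:uniform}
Outside an event of probability \(\delta/4\), the following holds on \(\mc{G}_0\). For all \(\tau\), all \(M\ge n\), all \(\theta\in[2^{-p},2]\) and all \((M,\theta)\)-simple \(f\),
\[
\Err(f)\lesssim L\sqrt{M\,W(f)}+L^2\theta M+1 .
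\]
\end{lemma}

\noindent\emph{Proof:}
We may assume that \(M\) is an integer. We may also assume that \(f\) is defined for all \(k<K\), by completing its last block and padding with zeros.

First, let the values of \(f\) be multiples of \(2^{-p}\). For given \(M\), there are at most \((q+1)(nK2^{p+3})^M\le Le^{ML}\) such sequences. Fix one of them, and fix a power of two \(\mu\in[2^{-p-2},2^p]\) with \(\mu|f_k|\le1/2\) for all \(k\). By \eqref{eq:super}, except with probability \(2e^{-3ML}\), the second term of \(\Err(f)\) is at most \(\mu W(f)+3ML/\mu\) for all \(\tau\).

For the first term, let
\[
Z_{i,u}=\max_{k<K}\ 2^u\Big(\mu\big|(\hat P_{i,u}-\bar P_i)f_k\big|-\mu^2\Var_{\bar P_i}(f_k)\Big)^+ .
\]
By \eqref{eq:super}, \(\E e^{Z_{i,u}}\le1+2K\le e^L\). For fixed \(u\), these variables depend on different lists and are therefore independent. By Markov's inequality, \(\sum_iZ_{i,u}\le nL+3ML\le4ML\), except with probability \(e^{-3ML}\). At most \(2^{u+1}\) steps have \(i_t=i\) and \(u_t\le u\). Therefore
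\[
\sum_t\err_t(f)\le\mu W(f)+\sum_t\sum_{u=u_t}^{p}\frac{Z_{i_t,u}}{\mu2^u}
\le\mu W(f)+\frac2\mu\sum_{u=0}^{p}\sum_iZ_{i,u}\le\mu W(f)+\frac{8ML^2}{\mu}.
\]
The union over \(M\), \(f\), \(\mu\) and \(u\) has probability at most \(\sum_{M\ge n}2L^3e^{-2ML}\le\delta/4\). Outside it, \(\Err(f)\le2\mu W(f)+11ML^2/\mu\) for all these choices. Take for \(\mu\) the largest power of two not exceeding \(\min\{1/(2\theta),L\sqrt{M/W(f)}\}\). It lies in the permitted range because \(W(f)\le2^{p+2}\). This proves the claim for grid-valued \(f\).

For general \(f\), round towards zero to obtain an \((M,\theta)\)-simple, grid-valued \(\tilde f\). There are at most \(2^p\) steps, so \(\Err(f-\tilde f)\le4\) and \(\sqrt{W(\tilde f)}\le\sqrt{W(f)}+2^{-p/2}\). Finally, \(L\sqrt{M2^{-p}}\le L\sqrt{M\theta}\le L^2\theta M+1\).
\done

For the second lemma, let \(d_x^\star\) be the law of the last pair when \(\pi^\star\) is started from \(x\in\mc{X}\), where \(d^\star_{\perp_i}\) is the indicator of \(i\). Let \(\bar d_i=\sum_x\bar P_i(x)d_x^\star\). Then \(d_\circ^\star=d^\star\), and \(d_x^\star=\sum_a\pi^\star(a|x)\bar d_{(x,a)}\) at non-terminal states.

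On \(\Delta(\mc{S}\times\mc{A})\), define the shifted entropy
\[
h(d)=\sum_i\big(d(i)+1/n\big)\log\frac{2}{d(i)+1/n}.
\]
It satisfies \(0\le h\le L\) and \(\norm{\nabla h}_\infty\le L/2\). Its Hessian is diagonal with entries \(-1/(d(i)+1/n)\), and \(\sum_i(d(i)+1/n)\le2\). The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:entropy}
h(d')\le h(d)+\nabla h(d)^\top(d'-d)-\tfrac14\norm{d'-d}_1^2 .
\end{equation}
For a price vector \(\nu\), put \(\Omega_\nu(d)=\nu^\top d+\lambda h(d)\).

\begin{lemma}\label{lem:vector}
With probability at least \(1-\delta/4\), for all pairs \(i\), all \(u\le p\) and all \(\nu=\rd{\Phi^\top y}\) with \(\norm{y}_*\le1\),
\[
\sum_x\hat P_{i,u}(x)\,\Omega_\nu(d_x^\star)\le\Omega_\nu(\bar d_i)+\frac{L^4}{\lambda2^u}.
\]
\end{lemma}

\noindent\emph{Proof:}
Fix \(i\) and \(N=2^u\). Let \(X_1,\dots,X_N\) be the vectors \(d_x^\star-\bar d_i\) for the first \(N\) entries \(x\) of the list of \(i\). They are i.i.d.\ with mean zero. Put
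\[
\varsigma=\E\norm{X_1}_1^2,\qquad
Y_j=\nabla h(\bar d_i)^\top X_j-\tfrac14\norm{X_j}_1^2,\qquad
T=\Big\lVert\sum_j\Phi X_j\Big\rVert .
\]
By \eqref{eq:entropy}, for every admissible \(\nu\),
\begin{equation}\label{eq:three}
N\Big(\sum_x\hat P_{i,u}(x)\Omega_\nu(d_x^\star)-\Omega_\nu(\bar d_i)\Big)\le T+N2^{-p}+\lambda\sum_jY_j .
\end{equation}
We have \(\E Y_j=-\varsigma/4\) and \(|Y_j|\le L\norm{X_j}_1\le 2L\). By \eqref{eq:super} with \(\mu=1/(8L^2)\), we get \(\sum_jY_j\le-N\varsigma/8+8L^3\), except with probability \(e^{-L}\).

Smoothness of \(\Psi\), applied to one summand at a time, gives \(\E T^2\le\kappa N\varsigma\). For the deviation of \(T\) we use Yurinskii's martingale method, see \cite{pinelis}. The \(j\)th Doob increment of \(T\) is a centered \(1\)-Lipschitz function of \(\Phi X_j\). It is thus bounded by \(2\) and has conditional variance at most \(\varsigma\). By \eqref{eq:super} with \(\mu=\lambda/16\), except with probability \(e^{-L}\),
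\[
T\le\sqrt{\kappa N\varsigma}+\frac{\lambda N\varsigma}{16}+\frac{16L}{\lambda}\le\frac{\lambda N\varsigma}{8}+\frac{20L}{\lambda}.
\]
The terms in \(\varsigma\) cancel in \eqref{eq:three}, which leaves \(20L/\lambda+1+8\lambda L^3\le L^4/\lambda\). The union bound over \(i\) and \(u\) costs \(2n(p+1)e^{-L}\le\delta/4\).
\done

\subsection{Proofs of Section~\ref{sec:analysis}}

\noindent\emph{Proof of Proposition~\ref{prop:optimism}:}
We show that \(Q(i)\le\Omega_{\nu_k}(\bar d_i)\) for all \(i\), from the relaxation in iteration \(k\) until the end of that iteration. This holds initially because \(\Omega_\nu\ge-1\). Relaxation preserves it, because \(\Omega_{\nu_k}\ge\max\{\Omega_{\nu_{k-1}}-\norm{\nu_k-\nu_{k-1}}_\infty,-1\}\).

Whenever the invariant holds, \(V(x)\le\Omega_{\nu_k}(d_x^\star)\) on \(\mc{X}\). At terminal states this follows from \(h\ge0\). At other states it follows from \(V(x)\le\sum_a\pi^\star(a|x)Q(x,a)\) and the concavity of \(\Omega_{\nu_k}\). Lemma~\ref{lem:vector} then shows that each update \eqref{eq:tighten} preserves the invariant. Taking \(x=\circ\) and using \(h\le L\) proves the claim.
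\done

\noindent\emph{Proof of Proposition~\ref{prop:chain}:}
We may assume that \(R\ge0\). Let \(j_0\) be the identity. Define the sequences \(V^\ell=(V_{j_\ell(k)})_{k<\tau}\) for \(0\le\ell\le q\), and let \(V^{q+1}=0\). The increment \(U^\ell=V^\ell-V^{\ell+1}\) is constant on level-\(\ell\) blocks. Its values are multiples of \(2^{-p}\) in \([-2,2]\).

\emph{Step 1: Size of the increments.}
By \eqref{eq:monotone} and (i), the total variation of \(k\mapsto V_k(x)\) is at most \(2+2\beta_{\tau-1}\le6K/\omega\) at each state. Summed over the states, it is at most \(6nK/\omega=6\omega\).

Let \(\ell<q\). On a level-\(\ell\) block \(B\), both \(j_\ell\) and \(j_{\ell+1}\) take their value in the window \([\min B,\min B+4\cdot2^\ell)\). These windows form four families of disjoint intervals. Write \(U_B^\ell\) for the value of \(U^\ell\) on \(B\). The variation bound and (ii) give
\begin{equation}\label{eq:size}
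\sum_B\norm{U_B^\ell}_1\le24\omega,\qquad \sum_{k<\tau}\max_iU_k^\ell(\perp_i)^2\le16\cdot2^\ell .
\end{equation}
Both bounds also hold for \(\ell=q\), where there is one block and \(|U^q|\le1\).

\emph{Step 2: Slicing.}
Let \(\theta\) range over \(\{2^{-p},2^{-p+1},\dots,2\}\). There are at most \(L^2\) combinations \((\ell,\the\theta)\). Put
\[
M_{\ell,\theta}=\min\{nK/2^\ell,\ 48\omega/\theta\}\ge n,\qquad W_{\ell,\theta}=W(\clip_\theta U^\ell).
\]
Let \(\phi:\R\to\R\) be \(1\)-Lipschitz with \(\phi(0)=0\). Then \(\phi(U^\ell)=\sum_\theta\phi_\theta(U^\ell)\), where
\[
\phi_\theta(r)=\phi(\clip_\theta r)-\phi(\clip_{\theta/2}r),
\]
and the second term is omitted for \(\theta=2^{-p}\). The slice \(\phi_\theta(U^\ell)\) is bounded by \(\theta\) and vanishes where \(|U^\ell|\le\theta/2\). By \eqref{eq:size}, it is \((M_{\ell,\theta},\theta)\)-simple. It is also a \(1\)-Lipschitz function of \(\clip_\theta U^\ell\), so \(W(\phi_\theta(U^\ell))\le W_{\ell,\theta}\).

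Apply Lemma~\ref{lem:uniform} to each slice, and use \(\theta M_{\ell,\theta}\le48\omega\). For a suitable absolute constant \(C_1\ge1\), the quantity
\begin{equation}\label{eq:E}
E=C_1\Big(L\sum_{\ell,\theta}\sqrt{M_{\ell,\theta}W_{\ell,\theta}}+L^5\omega\Big)
\end{equation}
then satisfies
\begin{equation}\label{eq:master}
\Err(V^\ell)\le E\quad\text{and}\quad\Err(\phi(U^\ell))\le E\qquad\text{for all }\ell\text{ and all such }\phi .
\end{equation}
The first inequality uses \(V^\ell=\sum_{\ell'\ge\ell}U^{\ell'}\). Note that \(nL\le E\).

\emph{Step 3: Total drift.}
At most \(nL\) episodes have a critical step. Hence \eqref{eq:telescope} and \eqref{eq:master} give
\begin{equation}\label{eq:signed}
\Big|\sum_tD_t(V^\ell)-R(j_\ell)\Big|\le E+2nL\le3E .
\end{equation}
Consider a step \(t\) of episode \(k\). The policy is greedy, so \(V_k(x_t)=Q_k(i_t)\). Since tightening has terminated,
\[
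D_t(V^0)\le\err_t(V^0)+\frac{L^4}{\lambda2^{u_t}}+2^{-p}.
\]
The middle terms sum to at most \(n(p+1)L^4/\lambda\le L^5\omega\), and the last terms to at most one. Thus \(\sum_tD_t(V^0)^+\le3E\). With \eqref{eq:signed} and \(R\ge0\), this yields
\begin{equation}\label{eq:own}
R\le6E,\qquad\sum_tD_t(V^0)^-\le6E .
\end{equation}

We next claim that
\begin{equation}\label{eq:future}
D_t(V^\ell)^-\le D_t(V^0)^-+\err_t(V^\ell).
\end{equation}
Let \(j=j_\ell(k)\ge k\) and \(i=i_t\). Since \(V_j(x_t)\le Q_j(i)\), it suffices to bound \(Q_j(i)-\bar P_iV_j\) by the right-hand side. Say that \(Q(i)\) is \emph{raised} when it is tightened, or when the maximum with \(-1\) changes its value during a relaxation. There are three cases.
\begin{itemize}
\item \(Q(i)\) is not raised in iterations \(k+1,\dots,j\). Then \(Q_j(i)=V_k(x_t)-(\beta_j-\beta_k)\), while \(V_j\ge V_k-(\beta_j-\beta_k)\) by \eqref{eq:monotone}. So \(Q_j(i)-\bar P_iV_j\le-D_t(V^0)\).
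\item The last raise in these iterations occurs during a relaxation. Then \(Q_j(i)=-1\le\bar P_iV_j\).
\item The last raise is a tightening in iteration \(k'\in(k,j]\). It uses some \(u\) with \(u_t\le u\le p\), and an intermediate function \(V\le V_{k'}\). By \eqref{eq:monotone},
\[
Q_j(i)\le\hat P_{i,u}V_{k'}-(\beta_j-\beta_{k'})\le\hat P_{i,u}V_j\le\bar P_iV_j+\err_t(V^\ell).
\]
\end{itemize}
This proves \eqref{eq:future}. Now use \(|D_t|=D_t+2D_t^-\), together with \eqref{eq:master}--\eqref{eq:future} and (iii), to obtain
\begin{equation}\label{eq:drift}
\sum_t|D_t(V^\ell)|\le R(j_\ell)+3E+2(6E+E)\lesssim E+2^\ell+L^{20}\omega .
\end{equation}
Since \(D_t\) is linear, \(\sum_t|D_t(U^\ell)|\) obeys the same bound up to a constant.

\emph{Step 4: Variance of a slice.}
Let \(\psi\) be the Huber function with \(\psi(0)=0\) and \(\psi'=\clip_\theta\). It satisfies \(0\le\psi(r)\le\min\{r^2/2,\theta|r|\}\). It is convex with a \(1\)-Lipschitz derivative, so
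\[
\psi(r')-\psi(r)\ge\psi'(r)(r'-r)+\tfrac12\big(\psi'(r')-\psi'(r)\big)^2 .
\]
Take \(r=U_k^\ell(x_t)\) and \(r'=U_k^\ell(x)\), average over \(x\sim\bar P_{i_t}\), and sum over \(t\). A second moment about any point is at least the variance. Hence
\[
\tfrac12W_{\ell,\theta}\le\sum_tD_t(\psi(U^\ell))+\theta\sum_t|D_t(U^\ell)| .
\]
For the first sum, use \eqref{eq:telescope}, and apply \eqref{eq:master} to \(\phi=\psi/\theta\). The initial values \(\psi(U_k^\ell(\circ))\) are nonnegative. By \eqref{eq:size}, the episodes without a critical step contribute at most \(8\cdot2^\ell\) in total. Each remaining episode contributes at most \(2\theta\). The first sum is therefore at most \(8\cdot2^\ell+2\theta nL+\theta E\). With \eqref{eq:drift} and \(\theta\le2\),
\[
W_{\ell,\theta}\lesssim2^\ell+\theta\,(E+L^{20}\omega).
\]

\emph{Step 5: Conclusion.}
Multiply the first term by \(nK/2^\ell\) and the second by \(48\omega/\theta\). Since \(nK=\omega^2\), this gives
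\[
M_{\ell,\theta}W_{\ell,\theta}\lesssim\omega\,(E+L^{20}\omega).
\]
Substituting in \eqref{eq:E} yields \(E\lesssim L^3\sqrt{\omega E}+L^{13}\omega\), and hence \(E\lesssim L^{13}\omega\). The claim follows from \eqref{eq:own}.
\done

\noindent\emph{Proof of Corollary~\ref{cor:regret}:}
Take \(m=1\), \(\Phi=c^\top\), \(F(z)=z\), \(y_k=1\) and \(\tau=K\). Conditions (i) and (ii) are immediate. By \eqref{eq:monotone}, \(V_k\) is nondecreasing, so \(R(j)\le R\) for every look-ahead, and (iii) holds. Propositions~\ref{prop:optimism} and~\ref{prop:chain} give
\[
\sum_kc^\top(e_k-d^\star)\le R+\lambda LK+1\lesssim L^{13}\omega\quad\text{on }\mc{G}.
\]
Given the past, \(e_k\) has mean \(d_{\pi_k}\). By Azuma's inequality, \(\sum_kc^\top(d_{\pi_k}-e_k)\lesssim\sqrt{KL}\), except with probability \(\delta/4\). One more factor \(L\) absorbs the constants.
\done

\noindent\emph{Proof of Proposition~\ref{prop:clone}:}
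Let \(\xi\in[-1,1]^{SA}\). Let \(f(x)\) be the expected value of \(\xi\) at the last pair when \(\hat\pi_\tau\) is started from \(x\), and use this function in every episode. Then \(f(\circ)=\xi^\top d_{\hat\pi_\tau}\) and \(f(\perp_i)=\xi(i)\). Both \(f\) and \(f^2\) are \((n,1)\)-simple.

At each non-terminal state \(x\), we have \(f(x)=\sum_a\hat\pi_\tau(a|x)\bar P_{(x,a)}f\), and \(\hat\pi_\tau\) is the frequency of the recorded actions. Hence the drifts \(\bar P_if-f(x)\) sum to zero over all recorded steps. By Jensen's inequality, the sum of \((\bar P_if)^2-f(x)^2\) over these steps is nonnegative. Removing the critical steps gives
\[
\Big|\sum_tD_t(f)\Big|\le2nL,\qquad W(f)\le\sum_tD_t(f^2)+nL\le K+\Err(f^2)+nL,
\]
where the last inequality uses \eqref{eq:telescope}. Since \(W(f^2)\le4W(f)\), Lemma~\ref{lem:uniform} shows that \(W(f)\lesssim K+L^2n\), and then that \(\Err(f)\lesssim L^2\omega\). By \eqref{eq:telescope},
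\[
\Big|\xi^\top\Big(\sum_{k<\tau}e_k-\tau d_{\hat\pi_\tau}\Big)\Big|\le\Err(f)+4nL\lesssim L^2\omega .
\]
Lemma~\ref{lem:uniform} is uniform in \(f\), so we may maximize over \(\xi\).
\done

\noindent\emph{Proof of Proposition~\ref{prop:dual}:}
\emph{Condition (ii).}
Let \(\mc{B}(k)\) be the partition of \(\{0,\dots,k-1\}\) into blocks given by the binary digits of \(k\). Then \(w_k^\ell\) is the sum of \(G_B\) over the blocks \(B\in\mc{B}(k)\) of level less than \(\ell\). For a fixed \(B\), the indices \(k\) with \(B\in\mc{B}(k)\) form an interval.

Let \(k_0<k_1<\dots<\tau\). Each difference \(w_{k_{i+1}}^\ell-w_{k_i}^\ell\) is a signed sum of at most \(2q\) vectors \(G_B\), and each \(B\) occurs in at most two of the differences. By Cauchy--Schwarz and smoothness,
\begin{equation}\label{eq:twovar}
\sum_i\norm{y_{k_{i+1}}-y_{k_i}}_*^2\le\kappa^2(q+1)^2\cdot4q\,\Lambda_{\tau-1}\le4L^5L^{-6}\le1 .
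\end{equation}
Since \(y_0=0\), we obtain \(\norm{y_k}_*\le1\). The clipping in \eqref{eq:dual} is thus inactive, and \(\norm{\nu_j-\nu_k}_\infty\le\norm{y_j-y_k}_*+2^{-p}\). As \(K\le2^p\), condition (ii) follows.

\emph{Condition (i).}
The sum \(w^\ell\) moves by at most \(2\) inside a block, and by at most \(2^{\ell+1}\) when it is reset. Its path length is thus at most \(4K\). Hence \(\beta_{\tau-1}\le4\alpha\kappa(q+1)K+1\le2K/\omega\).

\emph{Inequality \eqref{eq:earn}.}
Since \(\norm{g_k}\le2\), smoothness gives
\begin{equation}\label{eq:smooth}
\ip{\nabla\Psi(w_k^\ell)}{g_k}\ge\Psi(w_k^\ell+g_k)-\Psi(w_k^\ell)-2\kappa .
\end{equation}
The differences telescope to \(\Psi(G_B)\) on a complete level-\(\ell\) block, and to a nonnegative number on an incomplete one. Sum over the blocks and levels, and use \(2\alpha\kappa(q+1)K\le\omega\).

\emph{Condition (iii).}
Adding a constant to \(F\) does not change the iterates, so assume \(F(0)=0\). Let
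\[
J_k=V_k(\circ)+\zeta F(z_k)-\ip{y_k}{z_k}\in[-3,3].
\]
For any \(j,k<\tau\), optimality of \(z_j\) in \eqref{eq:z} and the rounding in \eqref{eq:dual} give
\begin{align*}
\nu_j^\top e_k-V_j(\circ)&\le\ip{y_j}{g_k}+\zeta F(z_k)-J_j,\\
\nu_k^\top e_k-V_k(\circ)&\ge\ip{y_k}{g_k}+\zeta F(z_k)-J_k-2^{-p}.
\end{align*}
Every look-ahead therefore satisfies
\begin{equation}\label{eq:gap}
R(j)-R\le\sum_{k<\tau}(J_k-J_{j(k)})+\sum_{k<\tau}\ip{y_{j(k)}-y_k}{g_k}+1 .
\end{equation}

Define \(j_\ell\) on a level-\(\ell\) block \(B\) as follows. If the next block of that level is contained in \(\{0,\dots,\tau-1\}\), take a maximizer of \(J\) over it. Otherwise take \(\tau-1\). This is a look-ahead, and the second case concerns at most two blocks. In the first case, the contribution of \(B\) to the first sum in \eqref{eq:gap} is at most the sum of \(J\) over \(B\) minus the sum of \(J\) over the next block. These terms telescope, so the first sum is at most \(6\cdot2^\ell+12\cdot2^\ell\).

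For the second sum, intersect each block \(B\) with \(\{0,\dots,\tau-1\}\), and let \(b=\min B\). We claim that for every level \(\ell'\),
\[
\sum_{k\in B}\ip{\nabla\Psi(w_k^{\ell'})}{g_k}\ge\ip{\nabla\Psi(w_b^{\ell'})}{G_B}-2\kappa|B| .
\]
If \(\ell'\ge\ell\), no reset occurs inside \(B\), and this follows from \eqref{eq:smooth} and the convexity of \(\Psi\). If \(\ell'<\ell\), then \(w_b^{\ell'}=0\), and it follows from \eqref{eq:smooth} and \(\Psi\ge0\). Summing over \(\ell'\) and \(B\) bounds the second sum in \eqref{eq:gap} by
\[
\omega+\sum_B\norm{y_{j_\ell(b)}-y_b}_*\norm{G_B}.
\]
The last block contributes at most \(4\cdot2^\ell\). For the other blocks, \(\sum_B\norm{G_B}^2\le\Lambda_{\tau-1}/\alpha^2\). Moreover, \(\sum_B\norm{y_{j_\ell(b)}-y_b}_*^2\le2\), by applying \eqref{eq:twovar} to alternate blocks. By Cauchy--Schwarz, these blocks contribute at most \(1/\alpha\). Altogether, \(R(j_\ell)-R\le22\cdot2^\ell+3L^{20}\omega\).
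\done

\noindent\emph{Proof of Theorem~\ref{thm:convex}:}
We work on \(\mc{G}\). Let \(\tau\) be the first \(k\le K\) with \(\Lambda_k>L^{-6}\), and let \(\tau=K\) if there is none. By Proposition~\ref{prop:dual}, the hypotheses of Propositions~\ref{prop:optimism} and~\ref{prop:chain} hold for this \(\tau\).

The point \(\Phi d^\star\) is admissible in \eqref{eq:z}. Together with Proposition~\ref{prop:optimism}, this gives, for \(k<\tau\),
\[
\zeta F(z_k)+\ip{y_k}{g_k}\le\zeta F^\star+\ip{y_k}{\Phi(e_k-d^\star)}
\le\zeta F^\star+\nu_k^\top e_k-V_k(\circ)+\lambda L+2^{-p}.
\]
Sum over \(k\), and use \eqref{eq:earn}, Proposition~\ref{prop:chain} and \(\lambda K=\omega\). We obtain
\begin{equation}\label{eq:sum}
\zeta\sum_{k<\tau}\big(F(z_k)-F^\star\big)+\frac{\Lambda_\tau}{2\alpha}\lesssim L^{13}\omega .
\end{equation}
The first \(\tau\) indices split into at most \(L\) blocks, so \(\norm{\sum_{k<\tau}g_k}\le\sqrt{L\Lambda_\tau}/\alpha\). By convexity, the Lipschitz property and Proposition~\ref{prop:clone},
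\[
\tau F(\Phi d_{\hat\pi_\tau})-\sum_{k<\tau}F(z_k)-\frac{\sqrt{L\Lambda_\tau}}{\alpha}\lesssim L^2\omega .
\]
Multiply by \(\zeta\) and add \eqref{eq:sum}. Since \(\zeta\sqrt{L\Lambda_\tau}\le\Lambda_\tau/4+\zeta^2L\) and \(\zeta^2L/\alpha=L^{13}\omega\), we find
\[
\zeta\tau\big(F(\Phi d_{\hat\pi_\tau})-F^\star\big)+\frac{\Lambda_\tau}{4\alpha}\lesssim L^{13}\omega .
\]
Both terms on the left are nonnegative. The second gives \(\Lambda_\tau\lesssim L^{-7}\), so \(\Lambda_\tau\le L^{-6}\) when \(C_0\) is large enough. Hence \(\tau=K\), and the first term gives
\[
F(\Phi d_{\hat\pi})-F^\star\lesssim L^{17}\omega/K .
\]
By Proposition~\ref{prop:clone}, \(|\hat F-F(\Phi d_{\hat\pi})|\lesssim L^2\omega/K\). Since \(\omega/K=\sqrt{3SA/K}\), one more factor \(L\) absorbs the constants.
\done

\noindent\emph{Proof of Theorem~\ref{thm:cmdp}:}
Let \(\eta=\varepsilon/5\). We make \(O(1+\log(1/\varepsilon))\) independent runs of Algorithm~1 and divide \(\delta\) equally among them. In each run, \(K\) is the smallest power of two for which the bound in Theorem~\ref{thm:convex} is at most \(\eta/\sqrt2\). This gives the stated number of episodes. Assume that all runs succeed.

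The first run uses \(F=\dist(\cdot,\mc{C})\) and returns \(\hat\sigma\). Then \(\bar\sigma=\hat\sigma+\eta\) lies in \([\sigma^\star,\sigma^\star+2\eta]\). For a threshold \(b\), consider
\[
\Gamma_b(d)=\max\{c^\top d-b,\ \dist(\Phi d,\mc{C})-\bar\sigma\}.
\]
Equip \(\R\times\R^m\) with the norm \((r^2+\norm{z}^2)^{1/2}\), which is \(\kappa\)-smooth. The matrix of the map \(d\mapsto(c^\top d,\Phi d)/\sqrt2\) has columns of norm at most one, and \(\Gamma_b/\sqrt2\) is a convex \(1\)-Lipschitz function of this map. A run therefore returns a policy \(\pi_b\) and an estimate \(\hat\Gamma_b\), such that \(\Gamma_b(d_{\pi_b})\) and \(\hat\Gamma_b\) are both within \(\eta\) of \(\min_{\mc{D}}\Gamma_b\).

Accept \(b\) if \(\hat\Gamma_b\le\eta\). Every tested \(b\ge c^\star\) is accepted, since then \(\min_{\mc{D}}\Gamma_b\le0\). Every accepted \(b\) satisfies \(\Gamma_b(d_{\pi_b})\le3\eta\).

Test \(b=1\), and then bisect the interval \([-2,1]\). Its upper end is always accepted, and its lower end is always less than \(c^\star\). Once its length is at most \(\eta\), the upper end satisfies \(b\le c^\star+\eta\). The policy \(\pi_b\) then has cost at most \(c^\star+4\eta\) and violation at most \(\sigma^\star+5\eta\).
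\done

\noindent\emph{Proof of Proposition~\ref{prop:lower}:}
Let \(\rho\) be uniform on \(S-2\) states. From these states, every action leads to one of two absorbing states. The cost is one in the bad absorbing state and zero elsewhere. With \(\eta=16\varepsilon\), the probability of moving to the bad state is \(1/2-\eta\) for one special action \(a_s\) at each initial state \(s\), and \(1/2\) for the other actions. Draw the \(a_s\) independently and uniformly.

Fix \(s\). Let \(\E_a\) denote expectation given \(a_s=a\), and let \(\E_0\) refer to the variant in which \(s\) has no special action. Let \(N_a\) count the plays of \((s,a)\), and let \(K\) be the episode budget. Each play adds at most \(4\eta^2\) to the relative entropy between these laws. By Pinsker's inequality, the returned policy satisfies
\[
\E_a\pi(a|s)\le\E_0\pi(a|s)+\eta\sqrt{2\E_0N_a}.
\]
Since \(\sum_a\E_0N_a\le K/(S-2)\), averaging over \(a\) gives
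\[
\E\,\pi(a_s|s)\le\frac1A+\eta\sqrt{\frac{2K}{(S-2)A}}\le\frac34 .
\]
Let \(Y\in[0,1]\) be the average of \(1-\pi(a_s|s)\) over the initial states. Then \(\E Y\ge1/4\), so \(Y>1/8\) with probability at least \(1/7\). On this event, the excess cost is \(\gamma\eta Y>\varepsilon\). Some fixed choice of the \(a_s\) has at least this failure probability.
\done

\end{document}
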